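# A short convergence proof for Conditional Value-at-Risk optimization by stochastic approximation with Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ROSA algorithm of Audet, Bigeon, Couderc and Kokkolaras minimizes the Conditional Value-at-Risk of a blackbox function with two evaluations per iteration. Its convergence theorem asserts that almost surely every limit point is stationary. This paper shows that the statement needs two corrections, and proves the corrected statement by an elementary argument. First, the Gaussian perturbation must not be truncated. Second, the Robbins–Monro conditions must be supplemented; a condition on the ratio of the two step sizes, met by the steps of ROSA, is sufficient. A counterexample justifies each correction. The objective is measurable, grows at most polynomially and has an atomless distribution. The iterates are projected on a box whose two quantile ranges coincide or are large enough. The proof rests on one descent inequality and uses no limiting differential equation. A separate argument covers non-unique quantiles, which the original proof overlooks.

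**Keywords:** Conditional Value-at-Risk, stochastic approximation, Gaussian smoothing, Moreau envelope, two time scales

## 1 Introduction

When the performance of a design is random, its mean hides the bad outcomes and its worst case may be too pessimistic. The Conditional Value-at-Risk (CVaR) lies between the two. The formula of Rockafellar and Uryasev [14] reduces its minimization to that of an expectation $\rho(x,t)$ with one additional variable. The ROSA algorithm [2] updates $x$ with a smoothed functional estimate [8], and $t$ with a quantile recursion of the kind studied in [4]. Theorem 1 of [2] asserts that, with probability one, all limit points of the iterates are stationary for $\rho$. The same authors later turned to constrained problems [3].

The proof in [2], the only one of which we are aware, follows the ordinary differential equation (ODE) method. Four lemmas and a proposition prepare the use of a theorem of Kushner and Yin [9] on projected differential inclusions. That theory is delicate: a gap in a related theorem of [9] was filled only recently [6]. Recent two-time-scale results assume a contractive fast recursion [15] or global exponential stability [16], and neither is available here.

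The theorem of [2] cannot be proved exactly as printed, for two reasons.

- It uses a truncated Gaussian perturbation, but the gradient formula behind it omits the boundary terms caused by truncation. For every truncation level, ROSA can converge to a non-stationary maximizer (Proposition 2). We therefore use an untruncated Gaussian.
- It allows any two Robbins–Monro step sequences, and some of these produce non-stationary limit points (Proposition 3). We add a condition on their ratio, which holds for the steps prescribed in [2] and for all comparable steps.

We also correct a sign misprint, and make explicit a proviso on the bounds for $t$ that appears in the original proof. With these changes, both conclusions of the theorem are obtained.

The main tool is the Moreau envelope argument of Davis and Drusvyatskiy [7], in a varying metric as in [1, 12]. Scaling the two blocks of a CVaR problem differently also appears in [11]. The passage from a summability estimate to all limit points follows the idea of [5, 10]. For equal steps, the stationarity of the full iterate could be deduced from [7, 10] once weak convexity is noticed. The contribution here is to choose the metric so that one inequality handles the projection, the noise and both time scales, and to add the treatment of non-unique quantiles and the counterexamples. The only probabilistic results invoked are the convergence of $L^2$-bounded martingales and of nonnegative supermartingales.

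Section 2 establishes the regularity of $\rho$ and Section 3 recalls the algorithm. Section 4 contains the proof. For a unique quantile, which is the only case the argument of [2] addresses, it is complete at the end of Section 4.2. Section 5 gives the counterexamples and Section 6 concludes.

## 2 Properties of the Conditional Value-at-Risk formulation

### 2.1 The optimization problem

Let $\xi$ be the perturbation of the decision variables, let $\eta$ be the uncertain parameters, and write $F_x=f(x+\xi,\eta)$.

**Assumption 1.** The vector $\xi$ has law $\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$, and is independent of $\eta$.

**Assumption 2.** The function $f$ is jointly measurable, and $|f(y,\eta)|\le B(1+|y|)^B$ for some constant $B$. For every $x$, the distribution function of $F_x$ is continuous.

The growth condition includes the bounded functions of [2], and the continuity condition is Assumption 5 there. For $\alpha\in(0,1]$, set
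$$h(v,t)=t+\tfrac1\alpha(v-t)_+,\qquad \rho(x,t)=\mathbb E\,h(F_x,t).$$
This is the function $\rho_\alpha$ of [2], and $\mathrm{CVaR}_\alpha(F_x)=\inf_t\rho(x,t)$.

### 2.2 Structural properties

**Proposition 1.** *Under Assumptions 1 and 2, $\rho$ is continuously differentiable and convex in $t$, with*
$$\nabla_x\rho(x,t)=\sigma^{-2}\,\mathbb E[\xi\,h(F_x,t)],\qquad \partial_t\rho(x,t)=1-\tfrac1\alpha\mathbb P(F_x>t). \tag{1}$$
*On compact sets, $\nabla_x\rho$ is Lipschitz in $(x,t)$, and $\partial_t\rho$ is Lipschitz in $x$ uniformly in $t$.*

*Proof.* With $\varphi$ the density of $\xi$,
$$\rho(x,t)=\int \mathbb E[h(f(y,\eta),t)]\,\varphi(y-x)\,dy .$$
The growth bound allows two differentiations in $x$ under the integral. This gives the first formula and a locally bounded Hessian in $x$. Since $h$ is $1/\alpha$-Lipschitz in $t$, that formula is Lipschitz in $t$.

Convexity in $t$ is inherited from $h$. The second formula follows by dominated convergence, because $F_x$ has no atom. Finally, $\mathbb P(F_x>t)=\int\mathbb P(f(y,\eta)>t)\varphi(y-x)\,dy$ is continuous in $t$, and Lipschitz in $x$ with constant $\|\nabla\varphi\|_{L^1}$. □

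## 3 Stochastic approximation for Conditional Value-at-Risk

### 3.1 The ROSA algorithm

The iterate $z^k=(x^k,t_1^k,t_2^k)$ lies in a set $\mathcal C=\mathcal X\times\mathcal T_1\times\mathcal T_2$, and $\Pi$ denotes Euclidean projection. Iteration $k$ draws a fresh copy $\xi^k$ of $\xi$ and, independently, fresh copies $\eta_1^k,\eta_2^k$ of $\eta$. It evaluates
$$v_1^k=f(x^k+\xi^k,\eta_1^k),\qquad v_2^k=f(x^k-\xi^k,\eta_2^k),$$
and performs, for $j=1,2$, the updates
$$
\begin{aligned}
x^{k+1}&=\Pi_{\mathcal X}(x^k-a_kG_x^k), & G_x^k&=\sigma^{-2}\xi^k\big(h(v_1^k,t_1^k)-h(v_2^k,t_2^k)\big),\\
t_j^{k+1}&=\Pi_{\mathcal T_j}(t_j^k-c_kG_j^k), & G_j^k&=1-\tfrac1\alpha\mathbf 1\{v_j^k>t_j^k\}.
\end{aligned}\tag{2}
$$
These are the recursions (10)–(12) analyzed in [2], up to ties of probability zero and a factor $\sigma^2/2$ absorbed in $a_k$. The output is $(x^k,t^k)$, where $t^k=(t_1^k+t_2^k)/2$.

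### 3.2 The step sizes

The steps prescribed in [2] are $a_k=a_0/(k+1)$ and $c_k=c_0/(k+1)^{0.501}$. Hence $t_1$ and $t_2$ evolve on a faster time scale than $x$, and the analysis must allow $c_k/a_k\to\infty$.

## 4 Convergence analysis

### 4.1 Assumptions

**Assumption 3.** The steps are deterministic and positive, and the following hold.

a. $\sum a_k=\sum c_k=\infty$ and $\sum\max(a_k,c_k)^2<\infty$.

b. There are a constant $K\ge1$ and numbers $r_k\ge1$ such that
$$c_k/K\le a_kr_k\le Kc_k,\qquad r_{k+1}\le(1+Ka_k)\,r_k .$$

Part a is the assumption of [2], and part b is the addition. Comparable steps satisfy part b with $r_k=1$. Steps $a_k\propto(k+1)^{-p}$ and $c_k\propto(k+1)^{-q}$ with $1/2<q\le p\le1$, including those of Section 3.2, satisfy it with $r_k=(k+1)^{p-q}$. Note that part b implies $a_k\le Kc_k$.

**Assumption 4.** The set $\mathcal C$ is a compact hyperrectangle. There is a segment $\mathcal T\supseteq\mathcal T_1\cup\mathcal T_2$ such that, for each $x\in\mathcal X$, the function $\rho(x,\cdot)$ has the same minimum value on $\mathcal T_1$, $\mathcal T_2$ and $\mathcal T$.

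This holds if $\mathcal T_1=\mathcal T_2$. It also holds if both segments contain a minimizer of $\rho(x,\cdot)$ over $\mathbb R$ for each $x$, which is the proviso in the proof of [2].

Let $Q(x)$ be the segment of minimizers of $\rho(x,\cdot)$ on $\mathcal T$. We write $N$ for normal cones, $\mathbb E_k$ for expectation given the past before iteration $k$, and $M$ for a constant that may change from line to line.

Put $\mathbf t=(t_1,t_2)$, $G^k=(G_x^k,G_1^k,G_2^k)$ and
$$\Phi(z)=\rho(x,t_1)+\rho(x,t_2).$$
By (1), the symmetry of $\xi$ and the growth bound,
$$\mathbb E_kG^k=\nabla\Phi(z^k),\qquad \mathbb E_k|G^k|^2\le M. \tag{3}$$
By Proposition 1, there is $L$ such that, for $w,z\in\mathcal C$ and each block $b\in\{x,\mathbf t\}$,
$$\langle\nabla_b\Phi(w)-\nabla_b\Phi(z),\,w_b-z_b\rangle\ge-L|w-z|^2. \tag{4}$$
For $b=x$ this is the Lipschitz property. For $b=\mathbf t$ it holds because $\partial_t\rho$ is nondecreasing in $t$ and Lipschitz in $x$.

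### 4.2 Analysis

Assumptions 1 to 4 hold in the rest of Section 4. The proof has two ingredients:

- Lemma 1 shows that a set of indices with infinite total step size yields a stationary limit point.
- Lemma 2 shows that the visits to any neighborhood of a limit point form such a set.

**Lemma 1.** *Almost surely, the following hold for every $I\subseteq\mathbb N$.*

a. *If $\sum_{k\in I}c_k=\infty$, then $(z^k)_{k\in I}$ has a limit point $z$ with $t_1,t_2\in Q(x)$.*

b. *If $\sum_{k\in I}a_k=\infty$, then $(z^k)_{k\in I}$ has a limit point $z$ with $-\nabla_x\Phi(z)\in N_{\mathcal X}(x)$.*

*Proof.* Choose $\lambda$ such that $\mu:=2\lambda/K-2(K+1)L\ge K^2+1$, and define
$$\|d\|_k^2=r_k|d_x|^2+|d_{\mathbf t}|^2,\qquad V_k=\min_{w\in\mathcal C}\Big\{\Phi(w)+\tfrac\lambda2\|w-z^k\|_k^2\Big\}.$$
Since $\lambda>2L$, the minimized function is strongly convex by (4). Its minimizer $w^k$ is therefore a continuous function of $z^k$. With $d^k=w^k-z^k$, optimality reads
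$$-\nabla\Phi(w^k)-\lambda\,(r_kd_x^k,\,d_{\mathbf t}^k)\in N_{\mathcal C}(w^k). \tag{5}$$
Testing each block of (5) against $z^k$ and using (4) gives
$$
\begin{aligned}
\langle\nabla_x\Phi(z^k),d_x^k\rangle&\le-\lambda r_k|d_x^k|^2+L\|d^k\|_k^2,\\
\langle\nabla_{\mathbf t}\Phi(z^k),d_{\mathbf t}^k\rangle&\le-\lambda|d_{\mathbf t}^k|^2+L\|d^k\|_k^2 .
\end{aligned}
$$
Projections are nonexpansive, so (3) and Assumption 3.b yield
$$
\begin{aligned}
\mathbb E_k\|w^k-z^{k+1}\|_k^2
&\le\|d^k\|_k^2+2a_kr_k\langle\nabla_x\Phi(z^k),d_x^k\rangle+2c_k\langle\nabla_{\mathbf t}\Phi(z^k),d_{\mathbf t}^k\rangle+Mc_k^2\\
&\le(1-\mu c_k)\|d^k\|_k^2+Mc_k^2 .
\end{aligned}
$$
Moreover, $\|\cdot\|_{k+1}^2\le(1+K^2c_k)\|\cdot\|_k^2$ and $(1+K^2c_k)(1-\mu c_k)\le1-c_k$. Using $w^k$ as a candidate in $V_{k+1}$ gives the descent inequality
$$\mathbb E_kV_{k+1}\le V_k-\tfrac\lambda2c_k\|d^k\|_k^2+Mc_k^2 .$$
Since $V_k\ge\min_{\mathcal C}\Phi$, taking expectations and summing shows that $\sum c_k\|d^k\|_k^2<\infty$ almost surely.

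In case a, $d^k\to0$ along a subsequence of $I$, on which we may assume that $z^k\to z$. The $\mathbf t$-block of (5) passes to the limit. By convexity, $t_j$ minimizes $\rho(x,\cdot)$ on $\mathcal T_j$, so $t_j\in Q(x)$.

In case b, use $\sum a_kr_k\|d^k\|_k^2<\infty$. Along a subsequence of $I$ we have $r_k\|d^k\|_k^2\to0$, so $d^k\to0$ and $r_kd_x^k\to0$. The $x$-block of (5) then passes to the limit. □

**Lemma 2.** *Almost surely, $\sum c_k\mathbf 1_U(z^k)=\infty$ for every neighborhood $U$ of a limit point of $(z^k)$, and $\sum a_k\mathbf 1_U(x^k)=\infty$ for every neighborhood $U$ of a limit point of $(x^k)$.*

*Proof.* It suffices to consider the countably many open balls $U$ with rational center and radius. The martingale $\sum c_k\mathbf 1_U(z^k)(|G^k|-\mathbb E_k|G^k|)$ is bounded in $L^2$, so it converges almost surely.

Suppose that $U$ contains a limit point and that $\sum c_k\mathbf 1_U(z^k)<\infty$. Then $\sum c_k\mathbf 1_U(z^k)|G^k|<\infty$. Since $|z^{k+1}-z^k|\le Kc_k|G^k|$, the moves starting in $U$ have finite total length. After a late enough passage close enough to the limit point, the sequence can no longer leave $U$. This contradicts $\sum c_k=\infty$.

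The same argument applies to $x^k$, $a_k$ and $G_x^k$. □

**Theorem 1.** *Under Assumptions 1 to 4, with probability one, every limit point of $(x^k,t^k)$ is a stationary point of*
$$(\dot x,\dot t)\in-\nabla\rho(x,t)-N_{\mathcal X\times\mathcal T}(x,t), \tag{6}$$
*that is, a point where the right-hand side contains $0$. If the paths of (6) have a unique limit point, then $(x^k,t^k)$ converges to it with probability one.*

The minus sign before $\nabla\rho$ is missing in Equation (22) of [2], although it is present in Section 3.1 there.

*Proof.* Let $z^*=(x^*,t_1^*,t_2^*)$ be a limit point of $(z^k)$. By Lemma 2, Lemma 1.a applies to the visits of $z^k$ to any neighborhood of $z^*$. Shrinking the neighborhood gives
$$t_1^*,t_2^*\in Q(x^*). \tag{7}$$
Hence $t^*=(t_1^*+t_2^*)/2$ belongs to $Q(x^*)$, which is stationarity in $t$.

Likewise, Lemma 1.b applies to the visits of $x^k$ to any neighborhood of $x^*$. By compactness,
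$$\text{some limit point } z'=(x^*,t_1',t_2') \text{ satisfies } -\nabla_x\Phi(z')\in N_{\mathcal X}(x^*). \tag{8}$$
If $Q(x^*)$ is a single point, then (7), applied to $z^*$ and to $z'$, shows that $z'=(x^*,t^*,t^*)$. Thus (8) is stationarity in $x$. The case where $Q(x^*)$ is not a single point is treated in Section 4.3.

Finally, every stationary point is a constant path of (6). Under the last hypothesis, the bounded sequence $(x^k,t^k)$ therefore has only one possible limit point, and converges to it. □

### 4.3 The case of a non-unique quantile

The proof in [2] deduces from the continuity of the distribution function that the minimizer in $t$ is unique. This fails when the values of $f$ have a gap. The fast variables might then cross $Q(x^*)$ and return while $x$ barely moves. To control such excursions, we replace $x^k$ by a nearby sequence driven by almost exact gradients. Auxiliary sequences that absorb the noise are a familiar device; see for instance [13].

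**Lemma 3.** *For each $\varepsilon>0$, there are almost surely sequences $y^k\in\mathcal X$ and $e^k\in\mathbb R^n$ such that*
$$y^{k+1}=\Pi_{\mathcal X}\big(y^k-a_k(\nabla_x\Phi(z^k)+e^k)\big),$$
*with $\limsup|e^k|\le\varepsilon$, $\ y^k-x^k\to0$ and $\sum c_k|y^k-x^k|<\infty$.*

*Proof.* Take $y^0=x^0$, $u^k=y^k-x^k$ and $e^k=Ku^k+\varepsilon u^k/|u^k|$, with $0/0=0$. Nonexpansiveness and (3) give
$$\mathbb E_k|u^{k+1}|^2\le(1-2Ka_k)|u^k|^2-2\varepsilon a_k|u^k|+Ma_k^2 .$$
Thus $|u^k|^2+M\sum_{i\ge k}a_i^2$ is a nonnegative supermartingale, and $|u^k|$ converges. Multiplying by $r_{k+1}\le(1+Ka_k)r_k$ gives
$$\mathbb E_k\big[r_{k+1}|u^{k+1}|^2\big]\le r_k|u^k|^2-\tfrac{2\varepsilon}{K}c_k|u^k|+Mc_k^2 .$$
Hence $\sum c_k|u^k|<\infty$ almost surely, and the limit of $|u^k|$ is $0$. □

*End of the proof of Theorem 1.* Fix a sample path on which Lemmas 1 and 2 hold, Lemma 3 holds for all rational $\varepsilon$, and the two $L^2$-bounded martingales
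$$\sum_k c_k\Delta_j^k,\qquad \Delta_j^k=G_j^k-\partial_t\rho(x^k,t_j^k),$$
converge. Let $Q:=Q(x^*)=[q_-,q_+]$ with $q_-<q_+$.

By (1), $\mathbb P(q_-<F_{x^*}\le q_+)=0$. The laws of $x+\xi$ are mutually absolutely continuous, so the same holds for every $x$. Therefore $\rho(x,\cdot)$ is affine on $Q$, with a slope $\psi(x)$ that is $C^1$ in $x$.

Put $\zeta=\nabla\psi(x^*)$. There is an affine map $g:\mathbb R\to\mathbb R^n$ of slope $2\zeta$ such that
$$\nabla_x\Phi(x^*,t_1,t_2)=2\nabla_x\rho(x^*,s)=g(s)\quad\text{for } t_1,t_2\in Q,\ s=\tfrac{t_1+t_2}2 .$$
The set $J=\{s\in Q:-g(s)\in N_{\mathcal X}(x^*)\}$ is a segment. Let $\Lambda\subseteq Q$ be the compact set of $s$ such that $(x^*,s)$ is a limit point of $(x^k,t^k)$. By (8), $J$ is not empty, and we must show that $\Lambda\subseteq J$.

Suppose that $\bar s:=\max\Lambda>s_0:=\max J$. The case $\min\Lambda<\min J$ is its mirror image under $t\mapsto-t$. Let $m\to\infty$ along indices with $(x^m,t^m)\to(x^*,\bar s)$. Measure time by $\tau_k=\sum_{i<k}a_i$, and let $W_m=\{k:|\tau_k-\tau_m|\le1\}$. All $o(1)$ terms below are uniform in $k\in W_m$.

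*Step 1: $x^k=x^*+o(1)$ on $W_m$.* Fix $\varepsilon$ and a coordinate $i$, and take $y^k$ from Lemma 3. Call $k$ inner if $y_i^k$ is at distance at least $\varepsilon$ from both of its bounds. By Lemma 1.b, the inner indices with $|\partial_{x_i}\Phi(z^k)|\ge\varepsilon$ have a finite sum of $a_k$. Hence the moves of $y_i$ at inner indices of $W_m$ have total length at most $4\varepsilon+o(1)$.

Every single move is $o(1)$, so $y_i$ oscillates by at most $6\varepsilon+o(1)$ on $W_m$. The same is then true of $x_i$, and $\varepsilon$ is arbitrary. This proves the claim. By (7) and compactness, it follows that on $W_m$
$$\operatorname{dist}(t_j^k,Q)=o(1),\qquad t^k\le\bar s+o(1),\qquad \nabla_x\Phi(z^k)=g(t^k)+o(1). \tag{9}$$

Now fix a small rational $\varepsilon\in(0,\bar s-s_0)$ and the corresponding $y^k$. By Lemma 1.b, the indices $k\in\bigcup_mW_m$ with $t^k>\bar s-\varepsilon$ have a finite sum of $a_k$. For large $m$, there are therefore $l<m<l'$ in $W_m$ with
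$$\tau_{l'}-\tau_l=o(1),\qquad \max(t^l,t^{l'})\le\bar s-\varepsilon<t^k\quad(l<k<l'). \tag{10}$$

*Step 2: $\psi(y^k)$ is nonincreasing on $[l,l']$.* On this interval $t^k=\bar s+O(\varepsilon)$, where the constants in $O(\cdot)$ do not depend on $\varepsilon$. Hence
$$y_i^{k+1}-y_i^k=-\theta_i^ka_k\big(g_i(\bar s)+O(\varepsilon)\big),$$
where $\theta_i^k\in[0,1]$ accounts for the projection. By the mean value theorem,
$$\psi(y^{k+1})-\psi(y^k)=-a_k\Big(\sum_i\theta_i^k\,\zeta_i\,g_i(\bar s)+O(\varepsilon)\Big). \tag{11}$$

One term of the sum is a positive constant. Since $\bar s\notin J$, there is $i$ such that $g_i(\bar s)\ne0$ and $x_i^*$ can move in the direction $-g_i(\bar s)$. For this coordinate, $\theta_i^k=1$. Since $s_0\in J$, we have $g_i(s_0)g_i(\bar s)\le0$, and so $2(\bar s-s_0)\zeta_ig_i(\bar s)\ge g_i(\bar s)^2>0$.

No term is negative. Suppose that $\zeta_ig_i(\bar s)<0$, say $g_i(\bar s)>0>\zeta_i$. Then $g_i\ge g_i(\bar s)$ on $(-\infty,\bar s]$. In particular $g_i(s_0)>0$, so $x_i^*$ is at its lower bound. By (9), $\partial_{x_i}\Phi(z^k)+e_i^k\ge g_i(\bar s)/2$ throughout $W_m$. At the start of $W_m$, $y_i$ is within $o(1)$ of that bound. It therefore reaches the bound in time $o(1)$, hence before $l$, and stays there. Thus $\theta_i^k=0$ on $[l,l']$.

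For small $\varepsilon$ and large $m$, the quantity (11) is therefore negative.

*Step 3: contradiction.* Suppose that $\psi(y^m)\ge0$. Then $\psi(y^k)\ge0$ on $[l,m]$. By convexity, whenever $t_j^k\ge q_-$ on this interval,
$$\partial_t\rho(x^k,t_j^k)\ge\psi(x^k)\ge-M|x^k-y^k| .$$
Let $k_0$ be the last index in $[l,m]$ with $t_j^{k_0}\le\max(t_j^l,q_-)$. From $k_0$ to $m$ the projection never raises $t_j$, so Lemma 3 and (9) give
$$t_j^m\le t_j^{k_0}+Mc_{k_0}+M\sum_{k>k_0}c_k|x^k-y^k|+\Big|\sum_{k_0<k<m}c_k\Delta_j^k\Big|\le t_j^l+o(1).$$
Averaging over $j$ gives $t^m\le t^l+o(1)$.

If instead $\psi(y^m)<0$, then $\psi(y^k)<0$ on $[m,l']$, and the mirror argument gives $t^m\le t^{l'}+o(1)$. Both conclusions contradict (10), since $t^m\to\bar s$. □

## 5 Counterexamples to the uncorrected statement

### 5.1 Truncated perturbations

**Proposition 2.** *Let $\xi$ be a centered Gaussian variable conditioned on $[-b,b]$, for any $b>0$. There is a problem with smooth bounded $f$, satisfying Assumptions 2 and 4, on which (2) converges almost surely to a non-stationary point for all steps satisfying Assumption 3.a.*

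*Proof.* Take $\alpha=1$, $f(y)=3+\sin\omega y$ and $\mathcal X=[0,1/\omega]$. Let $\mathcal T_1=\mathcal T_2$ be any segment containing the initial values $t_1^0=1$ and $t_2^0=-1$ of [2]. Since $f\ge2$, these values never change and $t^k=0$.

With $A=\mathbb E\cos\omega\xi$ and $D=\mathbb E[\xi\sin\omega\xi]$,
$$\partial_x\rho(x,0)=\omega A\cos\omega x,\qquad \mathbb E_kG_x^k=2\sigma^{-2}D\cos\omega x^k .$$
If $\phi$ is the truncated density, two integrations by parts give
$$A=\frac{2\phi(b)\sin\omega b}{\omega}+O(\omega^{-2}),\qquad D=-\frac{2b\phi(b)\cos\omega b}{\omega}+O(\omega^{-2}).$$
Choose $\omega$ large with $\omega b\equiv5\pi/4\pmod{2\pi}$, so that $A<0<D$. For some $\mu>0$,
$$\mathbb E_k(x^{k+1})^2\le(x^k)^2-\mu a_kx^k+Ma_k^2 .$$
As in Lemma 3, $x^k\to0$ almost surely. But $\partial_x\rho(\cdot,0)<0$ on $\mathcal X$, so the limit is not stationary, and it maximizes the CVaR. □

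Choosing $\omega b\equiv3\pi/4$ gives $A,D>0$ and refutes the statement with the sign printed in [2] as well.

### 5.2 Unrestricted step sizes

**Proposition 3.** *There is a problem with bounded $f$ satisfying Assumptions 1, 2 and 4, and there are positive steps satisfying Assumption 3.a, for which $(x^k,t^k)$ has a non-stationary limit point with positive probability.*

*Proof.* Take $n=2$, $\sigma=1$, $\alpha=1/2$, $\mathcal X=[0,1]^2$, $\mathcal T_1=\mathcal T_2=[0,1]$ and $x^0=0$. For a small $\delta\in(0,1]$, define $\nu(y)$ and $\kappa(y)$ by
$$\nu=\tfrac12+\tfrac18(\operatorname{sgn}y_1-\delta\operatorname{sgn}y_2),\qquad(1-\nu)(2+\kappa)=3+\operatorname{sgn}y_1+\tfrac\delta8\operatorname{sgn}y_2 .$$
Then $\nu\in[\frac14,\frac34]$ and $\kappa\in[\frac12,15]$. Let $\eta=(\eta',\eta'')$ be uniform on $[0,1]^2$, with independent copies in the two evaluations. Set $f=-\eta''$ if $\eta'<\nu(y)$, and $f=1+\kappa(y)\eta''$ otherwise.

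With $S(v)=\mathbb E\operatorname{sgn}(v+\xi_1)$, we have for $t\in[0,1]$
$$\rho(x,t)=3+S(x_1)+\tfrac\delta8S(x_2)+t\psi(x),\qquad\psi(x)=\tfrac14\big(S(x_1)-\delta S(x_2)\big).$$
Thus $\partial_{x_1}\rho>0$ and $\partial_{x_2}\rho=\frac\delta8S'(x_2)(1-2t)$. In particular, $(x,t)=(0,1)$ is not stationary.

*An auxiliary chain.* Let $G_x$ be the estimate in (2) at the point $(0,\mathbf t)$. Let $G_x^-$ be its coordinatewise negative part, and put $Y(\mathbf t)=\langle\nabla\psi(0),G_x^-\rangle$.

Given $\xi$, the event $h(v_1,t_1)-h(v_2,t_2)\ge1/2$ has probability at least $1/32$. Hence $\mathbb EG_{x,1}^-$ is bounded below by a positive constant and $\mathbb EG_{x,2}^-$ is bounded above, both uniformly in $\delta$ and $\mathbf t$. On the same event with $\xi_1>0$ and $\xi_2<-1$, we have $Y\le-S'(0)\delta/8$. For small $\delta$, there is thus $\mu>0$ such that, for all $\mathbf t$,
$$\mathbb EY\ge\mu,\qquad\mathbb P(Y\le-\mu)\ge\mu,\qquad\mathbb EY^2\le M .$$

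Consider the Markov chain $t_j^+=\Pi_{[0,1]}(t_j-\gamma Y(\mathbf t))$, $j=1,2$. It satisfies $\mathbb E(t_j^+)^2\le(1-2\gamma\mu)t_j^2+M\gamma^2$. From any state, it also reaches $(1,1)$ within $\lceil1/(\gamma\mu)\rceil$ transitions with probability bounded below. Take $\gamma$ small and then an integer $R$ large. With probability as close to one as desired, and from any start, the chain visits $(1,1)$ during its first $R$ transitions and ends in $[0,\frac18]^2$.

*Excursion blocks.* Allow zero steps for the moment, and start with $|x|\le\theta^{R+1}$. For $i=R,R-1,\dots,1$, make one iteration with $(a,c)=(\theta^i,0)$, followed by iterations with $a=0$, $\sum c=\gamma\theta^{-i}$ and $\sum c^2\le\theta$.

As $\theta\to0$, the first of these iterations gives $x=\theta^i(G_x^-+o(1))$, hence $\psi(x)=\theta^i(Y+o(1))$, in probability. During the others, $x$ is fixed and $G_j$ has constant mean $\psi(x)$. By nonexpansiveness, $t_j$ ends within mean square error $M\theta$ of $\Pi_{[0,1]}(t_j-\gamma\theta^{-i}\psi(x))$.

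So the block reproduces the chain while $x$ stays near $0$. The convergence is uniform in the start, since $f$ depends on $y$ only through signs and $G_x$ is Lipschitz in $\mathbf t$. For small $\theta$, the block has $\sum c\ge1$ and arbitrarily small $\sum\max(a,c)^2$.

*Reset blocks.* If $t_1,t_2\le1/4$, both components of $\nabla_x\Phi$ exceed some $\mu'>0$ on $\mathcal X$. An iteration with $c=0$ then gives $\mathbb E|x^+|^2\le(1-\mu'a)|x|^2+Ma^2$. Make $\lceil a^{-3/2}\rceil$ such iterations. As $a\to0$, we get $\sum a\to\infty$, $\sum a^2\to0$ and a final $x$ tending to $0$ in probability.

*Conclusion.* Alternate the two kinds of blocks. The $m$-th excursion succeeds if it passes within $2^{-m}$ of $(0,1,1)$ and ends with $t_1,t_2\le1/4$. The $m$-th reset succeeds if it meets the starting condition of the next excursion. Choose each so that it fails with probability at most $2^{-m-3}$, given the earlier successes, and has $\sum\max(a,c)^2\le2^{-m}$.

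Each block is finite, and its iterates depend continuously in probability on its steps, uniformly in the start. The zero steps can therefore be replaced by positive ones small enough to at most double these bounds. Assumption 3.a then holds. With probability at least $1/2$ every block succeeds, and $(0,1)$ is a limit point. □

## 6 Concluding remarks

With an untruncated Gaussian perturbation and Assumptions 2 to 4, which cover the step sizes of ROSA, both conclusions of the convergence theorem of [2] hold. For a unique quantile, they follow from one descent inequality and a lemma on the time spent near limit points. Non-unique quantiles require the additional argument of Section 4.3. As in [2], the limit points are shown to be stationary, and they need not be minimizers.

Proposition 3 shows that some condition beyond Assumption 3.a is needed, but not that Assumption 3.b is the weakest one. In particular, the regime $c_k/a_k\to0$, which ROSA does not use, is not settled here.
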